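\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{The Price of Partial Observability under Fine Sensing and Actuation: Long-Horizon Exponents in Communicating Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoang and Low (2013) justify predicting a partially informed agent with a fully informed model by a bound: if transitions and observations are deterministic up to an error probability $\epsilon$, then the two models' optimal rewards per step differ by $\bigO(\epsilon)$. We show that this bound is false and determine what replaces it when the noiseless environment is finite and communicating, the other agent follows a fixed state-based strategy whose actions are observed, and the effective horizon is at least $1/\epsilon$. If at most $m$ states share a noiseless observation, then the gap under worst-case noise is either $\Theta(\epsilon^{d/(d+1)})$ for an integer $0\le d<m$, or $\bigO(\epsilon\log(1/\epsilon))$, with constants that depend on the environment. Each of the exponents $0,\frac12,\frac23,\frac34,\ldots$ occurs, and no other exponent below $1$ does. The logarithm can be necessary, but it disappears when the other agent acts uniformly at random, as in the original bound. In that case, deciding whether a given environment has an $\bigO(\epsilon)$ gap is EXPTIME-complete.
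\end{abstract}

\section{Introduction}
\label{sect:intro}
Planning under partial observability is expensive, and a common remedy is to reason about an agent as though it could see the state \cite{LCK}. The \emph{I-POMDP Lite} framework of Hoang and Low \cite{HL} applies this remedy to intention prediction. It models the other agent by a fully observable \emph{nested Markov decision process} (nested MDP), although that agent really faces a \emph{partially observable} one (POMDP). The substitution is supported by Theorem~1 of \cite{HL}, which concerns agents with fine sensing and actuation: every transition and every observation has one outcome of probability at least $1-\epsilon$. For discount factor $\phi$, the theorem asserts that the MDP and POMDP values then differ by $\bigO(\epsilon/(1-\phi))$, that is, by $\bigO(\epsilon)$ per step. Other results that bear on this gap fall into three groups:

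\head{Perturbation bounds.} The simulation lemma, whose tight form is due to Lobel and Parr \cite{LP}, compares values in nearby models. Its argument bounds the gap by $\bigO(\epsilon/(1-\phi))$ \emph{per step}, which no longer vanishes once the effective horizon $1/(1-\phi)$ reaches $1/\epsilon$. Song et al.\ \cite{SRSB} study the imitation of fully informed policies over a finite horizon, for sensors that identify the state whenever they do not err.

\head{Rates for particular models.} Balancing the cost of a periodic precaution against the damage from a rare failure gives the square-root laws of inspection and checkpointing \cite{BHP,Young}. Khasminskii and Zeitouni \cite{KZ} show that tracking a slowly switching Markov chain through a noisy channel incurs an error of order $\epsilon\log(1/\epsilon)$. These results do not say which other rates are possible.

\head{Algorithms for special classes.} Long-run values of POMDPs cannot be approximated in general \cite{MHC}. Algorithms are known for deterministic POMDPs \cite{Bonet}, for reachability in posterior-deterministic POMDPs \cite{FGKPV}, and for average reward in revealing POMDPs \cite{ACL}. Our environments are posterior-deterministic when $\epsilon=0$, but in general they belong to none of these classes when $\epsilon>0$.

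\medskip
The difficulty is that one undetected fault can mislead an agent for a long time. The proof in \cite{HL} overlooks this: its induction on the horizon adds an error term at every step and absorbs it into the $\bigO(\cdot)$. We give a three-state counterexample that attains the simulation bound exactly (Section~\ref{sect:model}). That example relies on an irreversible mistake, so the real question is how much of the linear bound can be saved when every mistake can be undone.

This paper answers that question for communicating environments and effective horizons of at least $1/\epsilon$. We associate an integer $d$, the \emph{depth}, with the noiseless environment (Section~\ref{sect:ladders}). It lies between $0$ and the largest number $m$ of states that share an observation. We prove (Section~\ref{sect:thr}) that (a) if $d<m$, then every policy loses $\Omega(\epsilon^{d/(d+1)})$ per step under noise that is spread over all states, while one policy loses $\bigO(\epsilon^{d/(d+1)})$ under all noise of size $\epsilon$; (b) if $d=m$, then the loss is $\bigO(\epsilon\log(1/\epsilon))$, and it is $\bigO(\epsilon)$ against the uniformly random agent of \cite[Theorem~1]{HL}; and (c) distinguishing $d=0$ from $d=m$ is EXPTIME-hard. Small examples realize every exponent (Section~\ref{sect:examples}). To our knowledge, neither the hierarchy of exponents nor the absence of rates between them was known for POMDPs.

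A classification of the same shape exists in distributed computing. Locally checkable problems on bounded-degree trees can have complexity $\Theta(n^{1/k})$ for every integer $k\geq1$ \cite{CP}, nothing lies in between, and classifying a problem is EXPTIME-hard \cite{Chang}. We do not use those results. Our policy borrows self-stabilization from Dijkstra \cite{Dijkstra}, sequential testing from Wald \cite{Wald}, and the distinction between recurrent behavior that does and does not separate hidden states from \cite{RS,FGKPV}.

\section{Nearly Deterministic Environments}
\label{sect:model}
We describe an environment with fine sensing and actuation by its dominant outcomes and a perturbation of them.

\head{Skeleton Formulation.} A \emph{skeleton} is a tuple $(S,U,V,O,f,z,R,\pi)$. The finite sets $S$, $U$, $V$ and $O$ contain the states, our agent's actions, the other agent's actions and the observations. The map $f:S\times U\times V\to S$ gives the next state, $z:S\times U\to O$ gives the observation made in that next state, and $R(s,u,v)\in[R_{\min},R_{\max}]$ is our agent's reward. The other agent selects $v$ in state $s$ with probability $\pi(v|s)$. This may be the prediction of a nested MDP at any reasoning level, and we hold it fixed as $\epsilon$ varies. At level $0$ it is uniform.

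Write $n\triangleq|S|$. The \emph{aliasing} of the skeleton is $m\triangleq\max_{u,o}|\{s:z(s,u)=o\}|$. The skeleton is \emph{communicating} if the edges $s\to f(s,u,v)$ with $\pi(v|s)>0$ form a strongly connected graph. An \emph{$\epsilon$-perturbation} has the transition and observation models
\[
T(s,u,v,\cdot)=(1-\epsilon)\mathbf 1_{f(s,u,v)}+\epsilon\,T'(s,u,v,\cdot),\qquad
Z(s',u,\cdot)=(1-\epsilon)\mathbf 1_{z(s',u)}+\epsilon\,Z'(s',u,\cdot),
\]
where $\mathbf 1_x$ is the point mass at $x$ and $T',Z'$ are arbitrary probability kernels. Up to a factor of $2$ in $\epsilon$, these are exactly the models allowed by \cite[Theorem~1]{HL}. A perturbation is \emph{$\beta$-spread} if every entry of $T'$ is at least $\beta>0$.

\head{The Gap.} At step $t=0,1,\ldots$, our agent chooses $u_t$. Then $v_t\sim\pi(\cdot|s_t)$, $s_{t+1}\sim T(s_t,u_t,v_t,\cdot)$ and $o_t\sim Z(s_{t+1},u_t,\cdot)$ are drawn. Let $\mathcal V^{\rm full}$ be the optimal expected discounted reward of an agent that sees every state. Let $\mathcal V^{\rm part}$ be that of an agent that knows $s_0$ and afterwards sees only the \emph{signals} $y_t\triangleq(v_t,o_t)$. These are the infinite-horizon values of nested MDP and I-POMDP Lite, respectively, under the prediction $\pi$. The gap per step is
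\[
G\triangleq(1-\phi)\left(\mathcal V^{\rm full}-\mathcal V^{\rm part}\right).
\]
For uniform $\pi$, maximizing over actions and letting the horizon grow in \cite[Theorem~1]{HL} would give $G=\bigO(\epsilon)$ uniformly in $\phi$. The correct general bound is the following.

\begin{theorem}[Arbitrary Skeletons]
\label{thm:general}
For every skeleton, $\epsilon$-perturbation and $\phi\in(0,1)$,
\[
G\le(R_{\max}-R_{\min})\,\frac{\phi\epsilon}{1-\phi+\phi\epsilon}\ .
\]
There is a non-communicating skeleton with $n=3$ and $m=|V|=1$ for which, for all $\epsilon\le1/2$ and all $\phi$, some $\epsilon$-perturbation and initial state attain equality.
\end{theorem}

The short proof is in Appendix~\ref{app:general}. Since $|V|=1$, the example refutes the linear bound whether or not the other agent's actions are observed. From now on, the skeleton is communicating and $1-\phi\le\epsilon$.

\head{Costs.} Let $r(s,u)\triangleq\sum_v\pi(v|s)R(s,u,v)$. A finite communicating MDP has a solution to its average-reward optimality equation \cite{Puterman}. That is, there are $\bar r\in\mathbb R$ and $h:S\to\mathbb R$ such that the \emph{cost}
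\begin{equation}
c(s,u)\triangleq\bar r+h(s)-r(s,u)-\sum_v\pi(v|s)\,h(f(s,u,v))
\label{eq:cost}
\end{equation}
satisfies $\min_uc(s,u)=0$ for every $s$. Fix such a solution. We say that $u$ is \emph{free on} $K\subseteq S$ if $c(s,u)=0$ for all $s\in K$. A \emph{policy} maps histories of actions and signals to distributions over $U$. Up to $\bigO(\epsilon)$, the gap equals
\[
J\triangleq\inf_{\text{policies}}\ (1-\phi)\sum_{t\ge0}\phi^t\,\E\,c(s_t,u_t)
\]
(Lemma~\ref{lem:cost}), so it suffices to study $J$.

\section{Ladders}
\label{sect:ladders}
An agent that believes it is in state $s$ must allow for the states to which an unnoticed fault may have taken it. A possibility that has been left open for $\ell$ steps has accumulated probability of order $\epsilon\ell$. The agent can rule it out by a precaution, but the precaution may be costly under some other possibility. Ruling that one out calls for a second, rarer precaution, and so on. A ladder records such a hierarchy without reference to $\epsilon$.

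\head{Ladder Formulation.} In the noiseless model, the signal $y=(v,o)$ has probability
\[
p(y|s,u)\triangleq\pi(v|s)\,\mathbf 1\!\left[o=z(f(s,u,v),u)\right]
\]
and leads to $\delta(s,u,y)\triangleq f(s,u,v)$. A step taken from state $s$ is recorded by the \emph{letter} $a=(u,\lambda,y)$, where $\lambda=p(\cdot|s,u)$. For $K\subseteq S$, define
\[
K\cdot a\triangleq\{\delta(g,u,y)\ :\ g\in K,\ p(\cdot|g,u)=\lambda\},
\]
and extend this to words letter by letter. So $K\cdot w$ follows those states of $K$ that are statistically indistinguishable from the run that produced $w$. The operation is monotone in $K$. If $\lambda(y)>0$, then all states in $S\cdot a$ yield the same observation under $u$, and hence $|S\cdot a|\le m$.

\begin{definition}
A \emph{$k$-flag} is a tuple $F=(s;K_1,\ldots,K_{k+1})$ with $s\in K_1\subseteq\cdots\subseteq K_{k+1}\subseteq S$ and $|K_{k+1}|\le m$. We put $K_0\triangleq\emptyset$.
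\end{definition}

\begin{definition}
\label{def:routine}
Let $W$ be a set of $k$-flags, let $F=(s;K_1,\ldots,K_{k+1})$, and let $0\le j\le k$. A \emph{$j$-routine from $F$ into $W$} is a strategy for the noiseless model started in $s$. It takes at least one step and stops with probability $1$. It then names a flag $(s';K'_1,\ldots,K'_{k+1})\in W$, where $s'$ is the current state. On every run of positive probability, with word $w$, we require that
\begin{itemize}
\item[{\rm(R1)}] each action is free on $K_j\cdot w'$, where $w'$ is the part of $w$ that precedes it;
\item[{\rm(R2)}] $K_i\cdot w\subseteq K'_i$ for all $i$;
\item[{\rm(R3)}] $S\cdot w\subseteq K'_{j+1}$.
\end{itemize}
\end{definition}

\begin{definition}
A \emph{$k$-ladder} is a nonempty set $W$ of $k$-flags that has a $j$-routine from $F$ into $W$ for all $F\in W$ and all $0\le j\le k$. The \emph{depth} $d$ of the skeleton is the largest $k\le m$ for which a $k$-ladder exists.
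\end{definition}

The set of all $0$-flags is a $0$-ladder: take any one step, with letter $a$, and name $K'_1=S\cdot a$. So the depth is well defined.

Finding a routine is a reachability problem in a finite MDP. Its states are the tuples $(\{s\}\cdot w,K_1\cdot w,\ldots,K_{k+1}\cdot w,S\cdot w)$, together with a separate initial state for the empty word. An action violating (R1) leads to a losing sink. The targets are the non-initial states at which a flag of $W$ satisfying (R2) and (R3) can be named. In a finite MDP, the supremum of a reachability probability over all randomized history-dependent strategies is attained by a deterministic memoryless strategy \cite{Puterman}. Consequently,
\begin{equation}
\text{a routine exists if its requirements can be met with probability arbitrarily close to $1$,}
\label{eq:attain}
\end{equation}
and routines can be taken to have finite memory. We always take them so.

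\head{Ladder Planning.} A $j$-routine costs nothing on $K_j$, and it moves every possibility that it cannot distinguish into $K_{j+1}$. Given a $k$-ladder and a large number $x$, our policy uses $j$-routines with frequency about $x^{j-k}$. When all is well, only $0$-routines cost anything, which contributes $x^{-k}$ per step. After a fault, the true state descends through $K_{k+1},K_k,\ldots,K_1$ and pays about $x$ at each stage. The cost per step is therefore about $x^{-k}+\epsilon x$, which has order $\epsilon^{k/(k+1)}$ when $x=\epsilon^{-1/(k+1)}$. The full policy (Appendix~\ref{app:intermediate}) also runs sequential tests, to deal with faults that change the distribution of the signals.

\head{Time Complexity.} For rational data, a solution of \eqref{eq:cost} can be found by linear programming.\footnote{Minimize $\bar r$ subject to $c\ge0$. For this $\bar r$, minimize $\sum_sh(s)$ subject to $c\ge0$ and $h(s^*)=0$, trying every $s^*$. Any $s^*$ that is recurrent under an optimal stationary policy succeeds.} To test for a $k$-ladder, start with all $k$-flags and repeatedly delete a flag that lacks some routine into the remaining set. No member of a ladder is ever deleted, and a nonempty remainder is a ladder. For $k\le m$, both the number of flags and the number of states of each reachability problem are $(n+2)^{\bigO(m)}$. So $d$ can be computed in time $(n+2)^{\bigO(m)}$ times a polynomial in the input size. This is polynomial for fixed aliasing.

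\section{Theoretical Analysis}
\label{sect:thr}
Our main result is that, when $d<m$, no policy improves on the rate obtained from a $d$-ladder.

\begin{theorem}[Classification]
\label{thm:main}
Fix a communicating skeleton with aliasing $m$ and depth $d$, and fix $\beta>0$. There are constants $\epsilon_0,C_1,C_2>0$, depending only on these data, such that the following holds for all $0<\epsilon\le\epsilon_0$, all $\phi\in[1-\epsilon,1)$, all initial states and all $\epsilon$-perturbations.
\begin{itemize}
\item[{\rm(a)}] If $d<m$, then $G\le C_2\,\epsilon^{d/(d+1)}$. If the perturbation is also $\beta$-spread, then $G\ge C_1\,\epsilon^{d/(d+1)}$.
\item[{\rm(b)}] If $d=m$, then $G\le C_2\,\epsilon\log(1/\epsilon)$. If, in addition, $\pi$ is pure or does not depend on the state, then $G\le C_2\,\epsilon$.
\end{itemize}
Each upper bound is attained by a policy that depends only on the skeleton and $\epsilon$.
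\end{theorem}

For example, a worst-case gap of $o(1)$ is automatically $\bigO(\epsilon^{1/2})$, and one of $o(\epsilon^{1/2})$ is automatically $\bigO(\epsilon^{2/3})$. The theorem also shows that $d$ does not depend on the solution chosen in \eqref{eq:cost}.

For the lower bound, we examine an arbitrary policy through windows of geometrically decreasing lengths. The states left open by these windows form a flag. If the policy costs too little, then the flags that it typically visits form a $(d+1)$-ladder, contrary to the definition of $d$.

\begin{theorem}[Every Exponent Occurs]
\label{thm:examples}
For every $d\ge0$, there is a communicating skeleton of depth $d$ with $|V|=1$ and $n=m=\max(d+1,2)$. There is also a communicating skeleton with $n=m=d=2$ for which $G=\Theta(\epsilon\log(1/\epsilon))$ when $T'$ is uniform and $1-\phi\le\epsilon$.
\end{theorem}

\begin{theorem}[Hardness]
\label{thm:hard}
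Given a communicating skeleton with rational rewards and uniform $\pi$, it is EXPTIME-complete to decide whether $G=\bigO(\epsilon)$ holds uniformly over initial states, $\epsilon$-perturbations and $\phi\in[1-\epsilon,1)$. It remains EXPTIME-hard under the promise that the worst-case gap is either $\bigO(\epsilon)$ or $\Theta(1)$.
\end{theorem}

Thus, for communicating skeletons and long horizons, the hypothesis missing from \cite[Theorem~1]{HL} is exactly $d=m$, provided that the constant may depend on the skeleton. No condition that can be checked in polynomial time is equivalent to it. Appendix~\ref{app:proofs} contains the proofs of all three theorems.

\section{Examples and Discussion}
\label{sect:examples}
This section describes the skeletons of Theorem~\ref{thm:examples} and then considers the role of the sensor.

\subsection{A Hierarchy of Repairs}
\label{sect:repair}
Let $d\ge1$, $S=\{0,\ldots,d\}$ and $|V|=|O|=1$. Think of state $0$ as healthy and of the other states as hidden defects. For $0\le j\le d$, the action $\mathsf{fix}_j$ sends every state above $j$ to $0$ and leaves the other states unchanged. Its reward is $-1$ in state $j$ and $0$ elsewhere. So $\mathsf{fix}_d$ is normal operation, $\mathsf{fix}_0$ is a full overhaul, and each intermediate repair is harmful under one defect that it does not cure. One further action, $\mathsf{shift}$, adds $1$ modulo $d+1$ and always has reward $-1$. It makes the skeleton communicating.

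This skeleton has depth $d$. The case $d=1$ is the familiar square-root law for maintenance. Three states give $\Theta(\epsilon^{2/3})$, and four give $\Theta(\epsilon^{3/4})$.

\subsection{Guessing a Bit}
\label{sect:bit}
Let $S=U=\{0,1\}$, $|O|=1$, $f(s,u,v)=1-s$ and $R(s,u,v)=\mathbf 1[u=s]$. If $|V|=1$, then nothing can restore the agent's knowledge after a fault, and the depth is $0$. Suppose instead that $V=\{0,1\}$ and that the other agent plays $v=s$ with probability $2/3$. The depth is then $2$. The other agent's actions now reveal a fault, but only after about $\log(1/\epsilon)$ steps, as in \cite{KZ}. So a mixed prediction that depends on the state can force the logarithm in Theorem~\ref{thm:main}(b).

\subsection{The Role of Aliasing}
The hypothesis of \cite[Theorem~1]{HL} asks for a reliable sensor, which need not be an informative one. If $m=1$ and the skeleton is communicating, the linear bound does hold for $1-\phi\le\epsilon$: the agent can play an action that is free at the state named by its last observation. Some states in the experiments of \cite{HL} share an observation in pairs. For a communicating skeleton with such a sensor, Theorem~\ref{thm:main} leaves three possibilities for the worst-case gap, however many states there are: $\Theta(1)$, $\Theta(\sqrt\epsilon)$ and $\bigO(\epsilon\log(1/\epsilon))$. Each further unit of aliasing permits exactly one more exponent.

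\section{Conclusion}
Fine sensing and actuation do not guarantee that partial observability costs $\bigO(\epsilon)$ per step. For communicating skeletons and effective horizons of at least $1/\epsilon$, we have shown that the worst-case exponents below $1$ are exactly the numbers $d/(d+1)$, and that the exponent can be computed from the noiseless model. We have not classified the finer rates within the case $d=m$, the rates for an individual perturbation that is not spread, or the rates at shorter horizons. We also make no claim about the size of the constants, which depend on the skeleton.

\appendix

\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}
{\bf I.} The upper bound uses the coupling behind the simulation lemma \cite{LP}. The partially informed agent updates a simulated state by $f$ and plays the optimal fully informed policy at that state. Its run can be coupled with the fully informed run until the first transition drawn from $T'$. So the two runs agree at time $t$ with probability at least $(1-\epsilon)^t$, and
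\[
G\le(R_{\max}-R_{\min})(1-\phi)\sum_{t\ge0}\phi^t\left(1-(1-\epsilon)^t\right)=(R_{\max}-R_{\min})\frac{\phi\epsilon}{1-\phi+\phi\epsilon}\ .
\]

\noindent{\bf II.} For equality, let $S=O=\{0,1,\dagger\}$, $U=\{0,1\}$, $z(s,u)=s$ and $s_0=0$. Playing $u=s$ earns $1$ and keeps the state. In every other case the reward is $0$ and the next state is $\dagger$. In the perturbation, a correct action is followed by a swap of $0$ and $1$ with probability $\epsilon$, and the sensor confuses $0$ with $1$ with probability $\epsilon$. There is no other noise.

The fully informed agent earns $1$ at every step. After a correct action, the partially informed agent plays the next action correctly with probability at most
\[
\max\left((1-\epsilon)^2,\epsilon^2\right)+\epsilon(1-\epsilon)=1-\epsilon,
\]
even if it is told the previous state. The two terms correspond to observing the previous state and the other one. Its expected reward at time $t$ is thus at most $(1-\epsilon)^t$, which matches part {\bf I}. \qed

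\section{Proofs}
\label{app:proofs}
Section~\ref{app:defs} fixes terminology, Section~\ref{app:intermediate} proves lower and upper bounds on $J$, and Section~\ref{app:main} derives Theorems~\ref{thm:main}--\ref{thm:hard}. Throughout, the skeleton is communicating, $1-\phi\le\epsilon$, and $\epsilon$ is sufficiently small. Constants depend only on the skeleton and $\beta$.

\subsection{Definitions}
\label{app:defs}
\noindent{\bf Faults.} We realize a perturbation by tossing two independent coins at each step. Each succeeds with probability $\epsilon$ and then selects $T'$ or $Z'$, respectively. A step is \emph{faulty} if either coin succeeds. Let $c_{\max}$ be the largest cost, and let $c_{\min}$ be the smallest positive cost (or $1$ if there is none).

\head{Executing routines.} The remaining definitions concern the noiseless model and a fixed ladder $W$ with fixed routines. The agent holds a flag $F\in W$, whose first entry is its \emph{nominal} state $\hat s$. It executes routines as if $\hat s$ were the true state: it updates $\hat s$ by $\delta$ and forms letters with $\lambda=p(\cdot|\hat s,u)$. The true state $g$ may be different. The instants between routines are \emph{checkpoints}, and the situation at a checkpoint is the \emph{pair} $(F,g)$. The pair is \emph{aligned} if $g=\hat s$.

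A step is a \emph{mismatch} if $p(\cdot|g,u)\ne p(\cdot|\hat s,u)$. As long as there has been no mismatch, a true state that started at $g$ lies in $\{g\}\cdot w'$, where $w'$ is the word so far. Hence Definition~\ref{def:routine} gives, for a $j$-routine that leads from $(F,g)$ to $(F',g')$ without a mismatch,
\begin{equation}
g\in K_j\ \Rightarrow\ \text{no cost is incurred},\qquad g\in K_i\ \Rightarrow\ g'\in K'_i,\qquad g'\in K'_{j+1}.
\label{eq:track}
\end{equation}
The first implication also applies to an unfinished routine.

\head{Restarts.} A signal $y$ is \emph{impossible} if $p(y|\hat s,u)=0$. A routine is never continued after an impossible signal, so its memory is always in a state that a nominal run can reach. A \emph{restart} draws a uniform number from $\{0,\ldots,n-1\}$, plays that many uniformly random actions, and then adopts a fixed flag of $W$. Since the skeleton is communicating, it ends in an aligned pair with probability at least some constant $p_1>0$, whatever the true state was.

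\head{Modes and traps.} A \emph{mode} assigns a nonempty set of routine indices to each flag. To run the mode, the agent draws an index uniformly from the current flag's set, executes that routine, and repeats. A set $\cB$ of pairs is a \emph{trap} for the mode if
\begin{itemize}
\item[(T1)] from a pair in $\cB$, with probability $1$ there is never a mismatch and every checkpoint is in $\cB$;
\item[(T2)] from every pair, with positive probability there is a mismatch or some checkpoint is in $\cB$;
\item[(T3)] every aligned pair is in $\cB$.
\end{itemize}

\subsection{Intermediate Results}
\label{app:intermediate}

\begin{lemma}
\label{lem:cost}
$|G-J|\le8\epsilon\|h\|_\infty$.
\end{lemma}
\begin{proof}
For any agent, informed or not, \eqref{eq:cost} gives
\[
\E\,r(s_t,u_t)=\bar r-\E\,c(s_t,u_t)+\E\,h(s_t)-\E\,h(s_{t+1})+e_t,\qquad |e_t|\le2\epsilon\|h\|_\infty .
\]
Also, $\sum_t\phi^t(h(s_t)-h(s_{t+1}))=h(s_0)-(1-\phi)\sum_t\phi^th(s_{t+1})$ has absolute value at most $2\|h\|_\infty$. Since $1-\phi\le\epsilon$, the agent's normalized discounted reward is within $4\epsilon\|h\|_\infty$ of $\bar r$ minus its normalized discounted cost. The infimum of this cost is $0$ with full information and $J$ with partial information.
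\end{proof}

We first prove the lower bound. For a run of the perturbed model, let $a_t\triangleq(u_t,p(\cdot|s_t,u_t),y_t)$. For $1\le\ell\le t$, let
\[
H_t^\ell\triangleq S\cdot a_{t-\ell}\cdots a_{t-1}.
\]
These sets shrink as $\ell$ grows. Let $D_t^\ell$ be the event that steps $t-\ell,\ldots,t-1$ are not faulty and $u_t$ is not free on $H_t^\ell$.

\begin{lemma}
\label{lem:ghost}
For every policy in a $\beta$-spread perturbation, $\Pr(c(s_t,u_t)>0)\ge\beta\epsilon\ell\,\Pr(D_t^\ell)$.
\end{lemma}
\begin{proof}
Condition on the whole run up to and including $s_{t-\ell}$. A continuation without faults is determined by its actions and signals $\omega=(u_{t-\ell},y_{t-\ell},\ldots,u_{t-1},y_{t-1},u_t)$. Writing $a_i=(u_i,\lambda_i,y_i)$ for its letters, its probability is
\[
P_\omega=(1-\epsilon)^{2\ell}\,A_\omega\prod_{i=t-\ell}^{t-1}\lambda_i(y_i),
\]
where $A_\omega$ is the product of the probabilities with which the policy chooses the actions.

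Suppose that $P_\omega>0$ and that this continuation lies in $D_t^\ell$. Then there are states $g_{t-\ell},\ldots,g_t$ with
\[
p(\cdot|g_i,u_i)=\lambda_i,\qquad g_{i+1}=\delta(g_i,u_i,y_i),\qquad c(g_t,u_t)>0 .
\]
Since $\lambda_i(y_i)>0$, we have $\pi(v_i|g_i)=\pi(v_i|s_i)=\lambda_i(y_i)$ and $z(g_{i+1},u_i)=o_i$.

For each of the $\ell$ steps $i$, consider the continuation with the same $\omega$ in which only the transition coin of step $i$ succeeds and $T'$ selects $g_{i+1}$. The policy sees the same history, so the factor $A_\omega$ is unchanged, and so is each factor $\lambda_{i'}(y_{i'})$. This continuation therefore has probability at least $\beta\epsilon P_\omega$, and it ends in $g_t$ with a positive cost. These events are disjoint for distinct $(\omega,i)$. Summing over them and averaging over the past proves the lemma.
\end{proof}

\begin{proposition}
\label{prop:lower}
Let $1\le k\le m$. If there is no $k$-ladder, then $J=\Omega(\epsilon^{1-1/k})$, uniformly over $\beta$-spread perturbations, initial states and $\phi\in[1-\epsilon,1)$.
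\end{proposition}
\begin{proof}
Suppose not. Then there is a sequence of such instances and policies, with $\epsilon\to0$, whose normalized discounted cost is at most $\epsilon M$, where $1\le M=o(\epsilon^{-1/k})$. All limits below are along this sequence. We construct a $k$-ladder.

\smallskip\noindent{\bf I. Scales.} Put $x\triangleq\lceil(M\epsilon^{-1/k})^{1/2}\rceil$ and $\ell_i\triangleq x^{k+1-i}$ for $1\le i\le k+1$. Then
\[
M/x\to0,\qquad \epsilon\ell_1\to0,\qquad \ell_{k+1}=1 .
\]
Draw $\tau$ independently of the run with $\Pr(\tau=t)=(1-\phi)\phi^t$, and let $\sigma\triangleq\tau+\ell_1$. For $0\le b\le\ell_1$, the expected cost at time $\sigma+b$ is at most $\phi^{-2\ell_1}\epsilon M$. This is eventually at most $2\epsilon M$, because $\phi^{2\ell_1}\ge1-2\epsilon\ell_1$. Lemma~\ref{lem:ghost} then gives
\begin{equation}
\Pr\left(D_{\sigma+b}^{\ell_j}\right)\le\frac{2M}{c_{\min}\,\beta\,\ell_j}\qquad(1\le j\le k,\ 0\le b\le\ell_1).
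\label{eq:rare}
\end{equation}

\smallskip\noindent{\bf II. Flags.} For $t\ge\ell_1$, let $F_t\triangleq(s_t;H_t^{\ell_1},\ldots,H_t^{\ell_{k+1}})$. It takes values in a fixed finite set, and it is a $k$-flag whenever the preceding $\ell_1$ steps are not faulty. Pass to a subsequence along which the law of $F_\sigma$ converges, and let $W$ be the support of the limit. Since $\epsilon\ell_1\to0$, the set $W$ is a nonempty set of $k$-flags. For $0\le b\le\ell_1$, the laws of $\sigma$ and $\sigma+b$ are at total variation distance $1-\phi^b\le\epsilon\ell_1$. Hence $\Pr(F_{\sigma+b}\in W)\to1$, uniformly in $b$.

\smallskip\noindent{\bf III. Routines.} Fix $0\le j\le k$ and let $\ell\triangleq\ell_{j+1}$. Let $E$ be the event that
\begin{itemize}
\item[(i)] none of the steps $\sigma-\ell_1,\ldots,\sigma+\ell-1$ is faulty;
\item[(ii)] $F_{\sigma+\ell}\in W$;
\item[(iii)] if $j\ge1$, none of the events $D_{\sigma+b}^{\ell_j}$ with $0\le b<\ell$ occurs.
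\end{itemize}
Condition (i) fails with probability at most $4\epsilon\ell_1$, and (ii) with probability $o(1)$. By \eqref{eq:rare}, condition (iii) fails with probability $\bigO(M\ell_{j+1}/\ell_j)=\bigO(M/x)$. So $\Pr(E)\to1$.

Write $F_\sigma=(s;K_1,\ldots,K_{k+1})$ and $w=a_\sigma\cdots a_{\sigma+\ell-1}$. If $w'$ is the prefix of $w$ of length $b$, then
\[
K_i\cdot w'=H_{\sigma+b}^{\ell_i+b}\subseteq H_{\sigma+b}^{\ell_i}\ .
\]
On $E$, this inclusion gives (R1) by (i) and (iii), and it gives (R2) with final flag $F_{\sigma+\ell}$. Moreover, $S\cdot w=H_{\sigma+\ell}^{\ell_{j+1}}$, which is (R3).

Now fix $F\in W$. The probability of $F_\sigma=F$ has a positive limit, so $\Pr(E\mid F_\sigma=F)\to1$. Hence there are a value of $\sigma$ and a run up to that time, with $F_\sigma=F$, given which $E$ has probability $1-o(1)$. Use the policy's continuation after that history as a strategy in the noiseless model started in $s$. Every continuation without faults is at least as likely there as in the perturbed model. So this strategy meets the requirements of a $j$-routine from $F$ into $W$ with probability $1-o(1)$. These requirements do not depend on $\epsilon$, so a routine exists by \eqref{eq:attain}. Since $F$ and $j$ were arbitrary, $W$ is a $k$-ladder, a contradiction.
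\end{proof}

We turn to the upper bounds. A \emph{controller} is a policy implemented with an internal memory and private randomness.

\begin{lemma}
\label{lem:stabilize}
Suppose that, in the noiseless model, a controller's expected cost over $N$ steps is at most $A+\eta N$, for all $N$ and from every combination of memory state and true state. Then its normalized discounted cost in any $\epsilon$-perturbation is at most $\eta+3\epsilon(A+c_{\max})$.
\end{lemma}
\begin{proof}
Condition on the coins. If $\xi$ of the first $N$ steps are faulty, the others form at most $\xi+1$ intervals, each of which is a run of the noiseless model. The expected cost is therefore at most $\xi c_{\max}+(\xi+1)A+\eta N$. As $\E\,\xi\le2\epsilon N$, the unconditional expected cost is at most $A+(\eta+2\epsilon(A+c_{\max}))N$. The discounted cost is the average of the $N$-step costs over a geometric $N\ge1$ with mean $1/(1-\phi)$. Multiply by $1-\phi$ and use $1-\phi\le\epsilon$.
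\end{proof}

The next lemma gives a procedure that is short when all is well, yet has a constant chance of reaching the trap from anywhere. A test of fixed length $\log(1/\epsilon)$ would instead put a logarithm into Theorem~\ref{thm:main}(a).

\begin{lemma}
\label{lem:sweep}
Let $\cB$ be a trap for a mode. There are a constant $p_0>0$ and, for each small $\epsilon$, a procedure called a \emph{sweep} with the following properties. It runs the mode and then either stops at a checkpoint or ends with a restart. It always takes between $1$ and $\bigO(\log(1/\epsilon))$ steps. In the noiseless model,
\begin{itemize}
\item[{\rm(S1)}] from every pair, it ends in $\cB$ with probability at least $p_0$;
\item[{\rm(S2)}] from a pair in $\cB$, it has expected length $\bigO(1)$ and restarts with probability at most $\epsilon$.
\end{itemize}
\end{lemma}
\begin{proof}
Count time from the start of the sweep. For each $g\in S$, the agent computes $g_0=g$, $g_{i+1}=\delta(g_i,u_i,y_i)$ and
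\[
\Lambda_t(g)\triangleq\prod_{i<t}\frac{p(y_i|g_i,u_i)}{p(y_i|\hat s_i,u_i)},\qquad \Lambda_t\triangleq\sum_{g\in S}\Lambda_t(g).
\]
The sweep stops at the first checkpoint $t\ge L$ with $\Lambda_t<e^{\kappa t}$. If an impossible signal arrives first, or if $t_{\max}=\lceil C_0\log(1/\epsilon)\rceil$ steps pass without a stop, it restarts and ends. The constants $\kappa>0$, $L\ge1$ and $C_0$ are chosen below, in that order.

\smallskip\noindent{\bf I. An estimate.} Let $\omega$ be a $t$-step history of the mode, consisting of its routine indices, actions and signals. Let $P(\omega)$ be its probability from the true initial state, and let $\widehat P(\omega)$ be its probability if the initial pair is aligned. We claim that, for some constants $C$ and $\rho\in(0,1)$,
\begin{equation}
\sum_{\omega\text{ with no checkpoint in }\cB}\sqrt{P(\omega)\widehat P(\omega)}\ \le\ C\rho^t .
\label{eq:affinity}
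\end{equation}
Consider the finitely many configurations consisting of the mode's memory and the true state. Give each step the weight $\sqrt{p(y|g,u)\,p(y|\hat s,u)}$, multiplied by the probability of the routine index if one is drawn. Delete the configurations that are checkpoints in $\cB$, and let $Q$ be the resulting matrix of weights. The left side of \eqref{eq:affinity} is a row sum of $Q^t$, or zero if the initial pair is in $\cB$.

By the Cauchy--Schwarz inequality, every row of $Q$ sums to at most $1$. The sum is less than $1$ if the step can be a mismatch or can lead to a deleted configuration. Such a row is reachable from every configuration. Indeed, if no mismatch is reachable, then the weights are both the true and the nominal probabilities, so the current routine ends, and (T2) provides a path to $\cB$. Thus $Q$ is the matrix of a transient finite Markov chain, which proves \eqref{eq:affinity}.

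\smallskip\noindent{\bf II. Proof of (S1).} Let $g$ be the true initial state. If the sweep stops at a checkpoint $t$ with history $\omega$, then $P(\omega)=\Lambda_t(g)\widehat P(\omega)\le e^{\kappa t}\widehat P(\omega)$. Hence $P(\omega)\le e^{\kappa t/2}(P(\omega)\widehat P(\omega))^{1/2}$. If $P(\omega)>0$ and this checkpoint is outside $\cB$, then so were all earlier ones, by (T1). So the probability of stopping outside $\cB$ without a restart is at most $\sum_{t\ge L}C(e^{\kappa/2}\rho)^t$. Choose $\kappa$ with $e^{\kappa/2}\rho<1$, and then choose $L$ to make this sum at most $1/2$. A restart ends in $\cB$ with probability at least $p_1$, by (T3). So (S1) holds with $p_0=p_1/2$.

\smallskip\noindent{\bf III. Proof of (S2).} From $\cB$ there is no mismatch, so histories have the law $\widehat P$ and no signal is impossible. Under this law $\E\,\Lambda_t\le n$, so $\Pr(\Lambda_t\ge e^{\kappa t})\le ne^{-\kappa t}$. If the sweep has not stopped by time $t\ge2L$, then either $[t/2,t]$ contains no checkpoint, or $\Lambda_{t'}\ge e^{\kappa t'}$ for some $t'\in[t/2,t]$. Routines have finite memory and end with probability $1$, so their remaining length has a uniform geometric tail. Both events therefore have probability $\bigO(e^{-\kappa't})$ for a constant $\kappa'>0$. This bounds the expected length. It also makes the probability of a restart at most $\epsilon$ once $C_0$ is large.
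\end{proof}

\begin{proposition}
\label{prop:upper}
Let $1\le k\le m$. If there is a $k$-ladder, then some controller depending only on the skeleton and $\epsilon$ has normalized discounted cost $\bigO(\epsilon^{k/(k+1)})$ in every $\epsilon$-perturbation.
\end{proposition}
\begin{proof}
{\bf I. Traps.} For $0\le j\le k$, let mode $j$ use the indices $\{j,\ldots,k\}$ at every flag. Let $\cN_j$ be the set of pairs from which mode $j$ has no mismatch with probability $1$. Define
\[
\cB_{j+1}\triangleq\{(F,g)\in\cN_j: g\in K_{j+1}\},\qquad \cB_{k+2}\triangleq\{\text{all pairs}\}.
\]
Every finite run of mode $j+1$ is also a possible run of mode $j$. Hence $\cN_j\subseteq\cN_{j+1}$ and $\cB_1\subseteq\cdots\subseteq\cB_{k+2}$.

The set $\cB_{j+1}$ is a trap for mode $j$. For (T1), the mode stays in $\cN_j$, and \eqref{eq:track} preserves $g\in K_{j+1}$. For (T2), a pair outside $\cN_j$ can produce a mismatch, while from a pair in $\cN_j$ a $j$-routine leads to $\cB_{j+1}$ by \eqref{eq:track}. For (T3), aligned pairs stay aligned and have $g\in K_1$. Call the resulting sweep a \emph{$j$-sweep}, and take one $p_0$ that works for all $j$.

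\smallskip\noindent{\bf II. The controller.} Put $x\triangleq\epsilon^{-1/(k+1)}$. The controller performs one sweep after another, drawing $j\in\{0,\ldots,k\}$ independently with probability $q_j$ proportional to $x^j$. Thus $q_{j+1}=xq_j$ and $q_0\le x^{-k}=\epsilon x$. Choose a constant $C$ such that every restart costs at most $C$, every sweep started in its trap has expected cost at most $C$, and every sweep costs at most $Cx$. The last requirement can be met because $\log(1/\epsilon)=\bigO(x)$.

\smallskip\noindent{\bf III. A potential.} The \emph{level} of a pair is the least $i$ such that it lies in $\cB_i$. Give a pair of level $i$ the potential
\[
\Phi_i\triangleq A(1-\theta^{i-1}),\qquad\text{where }\theta\triangleq p_0/4\text{ and }A\triangleq\tfrac23Cx\,\theta^{-(k+1)}.
\]
Let $\Delta_{ij}$ be the expected cost plus the expected change of potential in a noiseless $j$-sweep from a given pair of level $i$. There are three cases.
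\begin{itemize}
\item Let $j\le i-2$. By (S1), the level falls below $i$ with probability at least $p_0$. The expected new potential is at most $p_0\Phi_{i-1}+(1-p_0)A=\Phi_i-3A\theta^{i-1}$. Since $i\le k+2$, we get $\Delta_{ij}\le Cx-2Cx=-Cx$.
\item Let $j=i-1$. By (S2) and (T1), the expected cost is at most $C$ and the level rises with probability at most $\epsilon$. So $\Delta_{ij}\le C+\epsilon A$.
\item Let $j\ge i$. The pair lies in $\cB_{j+1}$, so (S2) applies. Until a restart, the sweep is a possible run of mode $i-1$ and stays in $\cB_i$. It uses only routines of index at least $i$, which cost nothing by \eqref{eq:track}. So $\Delta_{ij}\le\epsilon(C+A)$.
\end{itemize}
Now average over $j$. If $2\le i\le k+1$, the term $Cq_{i-1}$ from the second case is cancelled by the term $-Cxq_{i-2}$ from the first. If $i=k+2$, the second case does not arise. If $i=1$, that term is $Cq_0\le C\epsilon x$. So, from every pair,
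\[
\sum_jq_j\Delta_{ij}\le\eta\triangleq C\epsilon x+\epsilon(C+A)=\bigO(\epsilon x).
\]
The potential lies in $[0,A]$, so $N$ consecutive sweeps have expected cost at most $A+\eta N$. From any memory state, the next $N$ steps are covered by the rest of the current sweep and $N$ further sweeps. Costs are nonnegative, so these steps have expected cost at most $Cx+A+\eta N$. Lemma~\ref{lem:stabilize} now gives the bound $\bigO(\epsilon x)=\bigO(\epsilon^{k/(k+1)})$.
\end{proof}

In an $m$-flag $F$, the $m+1$ nested sets have sizes between $1$ and $m$. So we can choose an index $j(F)\in\{1,\ldots,m\}$ with $K_{j(F)}=K_{j(F)+1}$. For an $m$-ladder, the \emph{tight mode} uses only the index $j(F)$ at flag $F$.

\begin{lemma}
\label{lem:tight}
In a run of the tight mode without mismatches, at most $m+1$ completed routines incur a cost. The set $\cB$ of pairs from which, with probability $1$, there is never a mismatch or a cost is a trap for this mode.
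\end{lemma}
\begin{proof}
Let the \emph{rank} of $(F,g)$ be the least $i$ with $g\in K_i$, or $m+2$ if there is none. By \eqref{eq:track}, the rank cannot rise without a mismatch. A routine that incurs a cost starts with $g\notin K_{j(F)}=K_{j(F)+1}$, so at rank at least $j(F)+2$. It ends at rank at most $j(F)+1$. This proves the first claim.

Property (T1) holds by the definition of $\cB$, and (T3) holds because $\hat s\in K_1\subseteq K_{j(F)}$. For (T2), suppose that no mismatch is possible from a given pair. Among the pairs reachable from it, one of least rank belongs to $\cB$.
\end{proof}

\begin{proposition}
\label{prop:top}
If there is an $m$-ladder, then some controller depending only on the skeleton and $\epsilon$ has normalized discounted cost $\bigO(\epsilon\log(1/\epsilon))$ in every $\epsilon$-perturbation. If $\pi$ is pure or does not depend on the state, the bound improves to $\bigO(\epsilon)$.
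\end{proposition}
\begin{proof}
Let $\cB$ be the trap of Lemma~\ref{lem:tight}, and repeat the sweep of the tight mode. Each sweep costs at most some $C'=\bigO(\log(1/\epsilon))$. Use the potential $0$ on $\cB$ and $A\triangleq C'/p_0$ elsewhere. Outside $\cB$, the expected cost of a sweep plus its expected change of potential is at most $0$, by (S1). Inside $\cB$, it is at most $\eta\triangleq\epsilon(C'+A)$, by (S2). As before, any $N$ noiseless steps have expected cost at most $C'+A+\eta N$. Lemma~\ref{lem:stabilize} gives the first bound.

Under either additional hypothesis, a mismatch produces an impossible signal with positive probability. If $\pi$ is pure, the two signal laws are distinct point masses. If $\pi$ does not depend on the state, some $v$ of positive probability gives different true and nominal observations.

In this case, let the controller run the tight mode and restart only after an impossible signal. In the noiseless model, its memory and the true state form a finite Markov chain that does not depend on $\epsilon$. From every state of this chain, a checkpoint in $\cB$ is reachable. Indeed, once any restart in progress has ended, either a mismatch is possible, and hence a restart that ends aligned, or the current routine ends and (T2) applies. So the expected time to reach $\cB$ is bounded, and no cost is incurred afterwards. Lemma~\ref{lem:stabilize} applies with $A=\bigO(1)$ and $\eta=0$.
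\end{proof}

\subsection{Main Theorems}
\label{app:main}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:main}}]
Let $d<m$. There is no $(d+1)$-ladder, so Proposition~\ref{prop:lower} gives $J=\Omega(\epsilon^{d/(d+1)})$ for $\beta$-spread perturbations. The matching upper bound on $J$ is Proposition~\ref{prop:upper} if $d\ge1$, and it holds for every policy if $d=0$. For $d=m$, use Proposition~\ref{prop:top}. Lemma~\ref{lem:cost} transfers all these bounds to $G$, since $\epsilon=o(\epsilon^{d/(d+1)})$. Its proof also bounds the loss in reward of each controller by its cost plus $\bigO(\epsilon)$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:examples}}]
{\bf I.} Consider the skeleton of Section~\ref{sect:repair}, which has $n=m=d+1$. In each state the largest reward is $0$, so we may take $\bar r=0$, $h=0$ and $c=-R$. The single flag with $s=0$ and $K_i=\{0,\ldots,i-1\}$ is a $d$-ladder. Its $j$-routine plays $\mathsf{fix}_j$ once. This action is free on $K_j$, maps each $K_i$ into itself, and maps $S$ onto $K_{j+1}$.

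Suppose that an $m$-ladder existed. There is only one signal, so there are no mismatches, and the tight mode started at a flag plays one fixed infinite sequence of actions. Aligned pairs incur no cost, so this sequence omits $\mathsf{shift}$. Let $j$ be the least index for which $\mathsf{fix}_j$ occurs infinitely often, and take a checkpoint after which no smaller index occurs. If the true state at that checkpoint is $j$, it remains $j$ forever and pays infinitely often. This contradicts Lemma~\ref{lem:tight}, so the depth is $d$.

\smallskip\noindent{\bf II.} For the skeletons of Section~\ref{sect:bit}, take $\bar r=1$, $h=0$ and $c(s,u)=\mathbf 1[u\ne s]$. If $|V|=1$, then $S\cdot w=S$ for every run. A $0$-routine therefore ends at a flag with $K_1=S$. No action is free on $S$, so that flag has no $1$-routine, and the depth is $0$.

\smallskip\noindent{\bf III.} Now let the other agent play $v=s$ with probability $2/3$. The two states have different signal laws, so $S\cdot a$ is a singleton for every letter. The two flags $(s;\{s\},\{s\},\{s\})$ form a $2$-ladder whose routines play $u=s$ once. So $d=m=2$, and Theorem~\ref{thm:main} gives the upper bound.

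For the lower bound, add $t$ modulo $2$ to $s_t$, $u_t$ and $v_t$. For uniform $T'$, the state becomes a bit that changes with probability $\epsilon/2$ per step, whatever our agent does. Let $\ell\triangleq\lfloor\frac12\log_2(1/\epsilon)\rfloor$ and $t\ge\ell$, and condition on the run up to $s_{t-\ell}$. For a sequence $\omega$ of the next $\ell$ signals, let $P_i(\omega)$ be the probability that $\omega$ is seen and the bit changes exactly $i$ times. Each signal has likelihood ratio at most $2$. So $P_1(\omega)\le\ell\epsilon2^\ell P_0(\omega)\le P_0(\omega)$ for small $\epsilon$. The two cases give different values of $s_t$. Hence every policy errs at time $t$ with probability at least
\[
\sum_\omega\min\left(P_0(\omega),P_1(\omega)\right)=\sum_\omega P_1(\omega)=\ell\,\frac\epsilon2\left(1-\frac\epsilon2\right)^{\ell-1}.
\]
The times $t\ge\ell$ have total normalized discount weight $\phi^\ell\to1$. So $G=J=\Omega(\epsilon\log(1/\epsilon))$.
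\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:hard}}]
By Theorem~\ref{thm:main}, the question is whether $d=m$. Section~\ref{sect:ladders} decides this in exponential time.

For hardness, we use the fact that EXPTIME equals alternating polynomial space \cite{CKS}, together with the standard device of checking a computation at one hidden tape position (compare \cite{Reif}). Take an alternating machine and an input on which it uses $N\ge2$ cells and halts on every branch. Each non-halting configuration has two successors, indexed by a bit, and a head move beyond the tape leaves the head in place. Let $X_0$ be the initial configuration.

\smallskip\noindent{\bf I. The skeleton.} Let $|O|=1$ and $V=\{0,1\}$, with $\pi$ uniform. The states form $N$ copies. Copy $i$ has a failure state $\bot_i$ and states that record the control state, the head position and the symbol in cell $i$. Let $e_i(X)$ be the state of copy $i$ that describes configuration $X$, and let $e(X)\triangleq\{e_1(X),\ldots,e_N(X)\}$. Rewards are the negatives of the following costs.
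\begin{itemize}
\item $\mathsf{move}(\gamma,b)$ claims that the scanned symbol is $\gamma$. In copy $i$, it costs $1$ and leads to $\bot_i$ if the state is $\bot_i$, if the control state is halting, or if the head is at cell $i$ and the claim is false. Otherwise it costs $0$ and updates the record by the machine's transition on $\gamma$. The branch is $b$ at an existential control state and $v$ at a universal one.
\item $\mathsf{accept}$ sends all of copy $i$ to $e_i(X_0)$. It costs $0$ at an accepting control state and $1$ elsewhere.
\item $\mathsf{shift}$ sends all of copy $i$ to $e_{i+1}(X_0)$, with indices modulo $N$, and costs $1$.
\item $\mathsf{name}(i)$ keeps the state. It costs $0$ in copy $i$ and $1$ elsewhere.
\end{itemize}
Keep only the states reachable from $e_1(X_0)$. These include every $\bot_i$. The skeleton has polynomial size, and it is communicating because of $\mathsf{shift}$. Every state has an action of cost $0$, so these costs are those of \eqref{eq:cost} with $\bar r=0$ and $h=0$. All signal laws coincide, so $K\cdot w$ is simply the image of $K$.

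\smallskip\noindent{\bf II. If the machine accepts, then $d=m$.} The single flag $(e_1(X_0);e(X_0),\ldots,e(X_0))$ is an $m$-ladder. For every $j$, its routine makes true claims and winning existential choices until the machine accepts, and then plays $\mathsf{accept}$. Every action is free on the current image of $e(X_0)$, and the last one maps $S$ onto $e(X_0)$.

\smallskip\noindent{\bf III. If $d\ge1$, then the machine accepts.} By induction on $w$, the set $S\cdot w$ meets every copy, and it either contains a failure state or equals $e(X)$ for a configuration $X$ reachable from $X_0$. Since it meets every copy, neither $\mathsf{shift}$ nor any $\mathsf{name}(i)$ is free on it. If it contains a failure state, no action is free on it. On $e(X)$, the only free actions are moves with a true claim when $X$ is not halting, and $\mathsf{accept}$ when $X$ is accepting.

In a $d$-ladder, run a $0$-routine and then $1$-routines forever. By (R1)--(R3), every action after the first routine is free on $S\cdot w$, where $w$ is the whole word so far. These actions therefore simulate the machine correctly. Every branch halts, so $\mathsf{accept}$ is eventually played, and the set becomes $e(X_0)$. From there, every finite sequence of bits $v$ has positive probability, and none leads to a rejecting configuration. So the moves played form a winning existential strategy.

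Thus $d=m$ if the machine accepts and $d=0$ otherwise. By Theorem~\ref{thm:main}, the worst-case gap is $\bigO(\epsilon)$ in the first case and $\Theta(1)$ in the second.
\end{proof}

\end{document}
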